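# An Exact Solvability Threshold for Cyclic Systems of Variational Inequalities and an $n$-Step Projection Method That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study cyclic systems of $n\ge2$ variational inequalities in a real Hilbert space. The mappings are Lipschitz and satisfy finitely many nondegenerate quadratic conditions, such as strong monotonicity or cocoercivity. One number $\Lambda$, computed from these conditions and the step sizes, decides solvability. If $\Lambda<1$, the solution exists and is unique, and a modified $n$-step projection method converges linearly. If $\Lambda=1$ and a solution exists, an anchored form of the method converges strongly with residual $O(1/k)$. If $\Lambda\ge1$, existence and uniqueness can each fail in dimension at least three. If $\Lambda>1$, reaching a fixed residual takes, in the worst case, a number of evaluations exponential in the dimension. For $\gamma_i$-strongly monotone, $\mu_i$-Lipschitz mappings with step sizes $\rho_i$, we find $\Lambda$ and the parameters of the method in closed form when the ratios $\gamma_i/\mu_i<1$ coincide or all $\rho_i\gamma_i\le1$.

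**Key words**: $n$-step projection methods; system of variational inequalities; sharp step-size condition; convergence

**CLC number**: O177.91

Convergence proofs for multi-step projection methods usually make every step a contraction. Verma [1,2] did this for systems of two variational inequalities. Luo, Peng and Liu [3] treated the system of $n$ inequalities considered by Ren [4]. They proved convergence for $\gamma_i$-strongly monotone, $\mu_i$-Lipschitz mappings when every step size satisfies $0<\rho_i<2\gamma_i/\mu_i^2$. For two inequalities, Ceng, Wang and Yao [5] assumed cocoercivity instead, which keeps each step nonexpansive. The composition rules of Bartz, Dao and Phan [6] and of Giselsson and Moursi [7] allow expansive steps, and give convergence when the composition of all steps is conically averaged. Beyond that range, separation of scaled relative graphs [8] is sufficient for existence and uniqueness, by the homotopy theorem of Chaffey et al. [9]. Related gain and phase tests for cyclic feedback are the secant criterion [10] and its extensions for linear systems [11,12].

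Here we replace the step-size condition of [3] by one that is necessary and sufficient for unique solvability over the whole class of data, in dimension at least three. We also give a single-loop method that converges throughout this range, including where the composition is not conically averaged. Several tools are borrowed. Our slopes are the points of the scaled relative graph [8], and Lemma 1 is the known set of spherical polygon inequalities (see [13]). Lemmas 3 and 4 adapt the conic sectors and loop shifts of Zames [14] and the exact quadratic separation of Iwasaki and Hara [15]. To our knowledge, the threshold, the method and the matching impossibility results for this system are new.

Let $H$ be a real Hilbert space and $n\ge2$. For $i=1,\dots,n$, let $T_i:H\to H$, let $\rho_i>0$, and let $\phi_i:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. With $x_{n+1}=x_1$, the problem is to find $x_1,\dots,x_n\in H$ such that

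$$\langle\rho_iT_i(x_{i+1})+x_i-x_{i+1},\,x-x_i\rangle\ge\rho_i\phi_i(x_i)-\rho_i\phi_i(x)\qquad\forall x\in H,\ i=1,\dots,n.\tag{1}$$

The resolvents $J_i=(I+\rho_i\partial\phi_i)^{-1}$ are firmly nonexpansive [16], and (1) is equivalent to

$$x_i=G_i(x_{i+1}),\qquad G_i=J_i\circ(I-\rho_iT_i),\qquad i=1,\dots,n.\tag{2}$$

The *residual* of a tuple is $R(x_1,\dots,x_n)=\max_i\|x_i-G_i(x_{i+1})\|$.

**Remark 1** A constraint set $K_i$ is included by adding its indicator function to $\phi_i$. If $\phi_i$ is the indicator of a nonempty closed convex set $K_i$, then $J_i=P_{K_i}$. Thus (1) contains both systems of [3], and for $n=2$ the systems of [1,2,5].

**Definition 1** For each $i$, fix a finite list of inequalities with real coefficients,

$$a\|s\|^2+b\langle s,v\rangle+c\|v\|^2\le0,\tag{3}$$

one of which is a Lipschitz bound $\|s\|^2\le\mu_i^2\|v\|^2$. The mapping $T_i$ is *admissible* if the list holds with $v=x-x'$ and $s=T_i(x)-T_i(x')$ for all $x,x'\in H$. A pair of vectors $(v,y)$ in any real Hilbert space is *$i$-admissible* if the list holds with $s=(v-y)/\rho_i$. Identifying $\mathbb C$ with $\mathbb R^2$, put

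$$W_i=\{w\in\mathbb C:(1,w)\text{ is $i$-admissible}\}.$$

We assume throughout the nondegeneracy condition that $W_i$ has an interior point $p_i$ on the real axis.

The set $W_i$ is compact and symmetric about the real axis. An $i$-admissible pair with $v=0$ has $y=0$. A pair with $v\ne0$ is $i$-admissible exactly when its *slope* $(\|y\|/\|v\|)\,\mathrm e^{\mathrm i\angle(v,y)}$ lies in $W_i$. Scalar multiples and orthogonal direct sums of $i$-admissible pairs are $i$-admissible.

Cocoercivity and relaxed cocoercivity have the form (3). The main example is

$$\langle T_i(x)-T_i(x'),x-x'\rangle\ge\gamma_i\|x-x'\|^2,\qquad\|T_i(x)-T_i(x')\|\le\mu_i\|x-x'\|,\qquad|\gamma_i|<\mu_i,\tag{4}$$

for which $W_i=\{w:\operatorname{Re}w\le1-\rho_i\gamma_i,\ |w-1|\le\rho_i\mu_i\}$. We allow $\gamma_i\le0$.

**Definition 2** For $\beta\in[0,\pi]^m$ and $S\subset\{1,\dots,m\}$, put

$$\ell_S(\beta)=\sum_{j\in S}(\pi-\beta_j)+\sum_{j\notin S}\beta_j,\qquad\delta(\beta)=\max\Big\{0,\ \pi-\min_{|S|\text{ odd}}\ell_S(\beta)\Big\}.\tag{5}$$

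The *loop gain* is

$$\Lambda=\max_{w_1\in W_1,\dots,w_n\in W_n}|w_1\cdots w_n|\,\cos^n\frac{\delta(|\arg w_1|,\dots,|\arg w_n|)}{n}.\tag{6}$$

We also write $\theta_i=\max_{w\in W_i}|w|$ and $\Theta=\theta_1\cdots\theta_n$.

The maximum in (6) exists by continuity. Choosing nonreal $w_i$ shows that $0<\Lambda\le\Theta$. The step-size condition of [3] says that every $\theta_i<1$, so it implies $\Lambda<1$. (If $\gamma_i=\mu_i$ there, first increase $\mu_i$ slightly.)

# 1 Projection Methods

We first recall the method of [3].

**Algorithm 1** Given $x_{1,k}=x_{n+1,k}$, compute

$$x_{i,k}=(1-\alpha_{i,k}-r_{i,k})x_{1,k}+\alpha_{i,k}G_i(x_{i+1,k})+r_{i,k}u_{i,k},\qquad i=n,\dots,2,$$

and obtain $x_{1,k+1}$ from the same expression with $i=1$. Here $\alpha_{i,k},r_{i,k}\ge0$, $\alpha_{i,k}+r_{i,k}\le1$, $\alpha_{i,k}\to1$, and the $u_{i,k}$ are bounded.

**Remark 2** Algorithm 1 converges when $\Theta<1$. Indeed, $G_i$ is $\theta_i$-Lipschitz, so (2) has a unique solution $(x_i^*)$. Each step satisfies

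$$\|x_{i,k}-x_i^*\|\le\theta_i\|x_{i+1,k}-x_{i+1}^*\|+o(1)(1+\|x_{1,k}-x_1^*\|),$$

and hence $\|x_{1,k+1}-x_1^*\|\le(\Theta+o(1))\|x_{1,k}-x_1^*\|+o(1)$.

The method can fail when $\Lambda<1\le\Theta$. Take $H=\mathbb C$, $\phi_i=0$, $\alpha_{i,k}=1$, and let $I-\rho_iT_i$ be multiplication by a point of $W_i$ of modulus $\theta_i$. Then $|x_{1,k}|=\Theta^k|x_{1,0}|$, although $0$ is the only solution by Theorem 1 below.

The new method stores two vectors and mixes their residuals. Each iteration still evaluates every $T_i$ and every $J_i$ once.

**Algorithm 2** Fix $\kappa\in(-1,1)$ and $L_1,L_2>0$, and put $c_j=\kappa L_j$. Given $z_k=(x_{1,k},x_{2,k})\in H^2$, with $x_{n+1,k}=x_{1,k}$, compute

$$\begin{aligned}
x_{i,k}&=G_i(x_{i+1,k})+\varepsilon_{i,k}, && i=n,\dots,3,\\
d_{i,k}&=G_i(x_{i+1,k})+\varepsilon_{i,k}-x_{i,k}, && i=1,2,\\
\hat z_k&=z_k+\frac{(d_{1,k}+c_1d_{2,k},\ d_{2,k}-c_2d_{1,k})}{1+c_1c_2},\\
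z_{k+1}&=(1-\alpha_k-r_k)z_k+\alpha_k\hat z_k+r_ku_k.
\end{aligned}$$

Here $\alpha_k,r_k\ge0$, $\alpha_k+r_k\le1$, $\{u_k\}\subset H^2$ is bounded, and the $\varepsilon_{i,k}$ are evaluation errors.

Write $A=G_1$ and $B=G_2\circ\cdots\circ G_n$, so that (2) reduces to $x_1=A(x_2)$, $x_2=B(x_1)$. We call $(\kappa,L_1,L_2)$ *adapted* if $(1-\kappa^2)L_1L_2=\Lambda$ and, for every $H$, all admissible $T_i$ and all $\phi_i$,

$$A-\kappa L_1I\ \text{ is $L_1$-Lipschitz},\qquad B+\kappa L_2I\ \text{ is $L_2$-Lipschitz}.\tag{7}$$

The next three lemmas show that an adapted triple always exists.

**Lemma 1** Let $\beta\in[0,\pi]^m$. Consider unit vectors $e_0,\dots,e_m$ with $\angle(e_{j-1},e_j)=\beta_j$ in a real Hilbert space of dimension at least three. The least possible value of $\angle(e_0,e_m)$ is $\delta(\beta)$.

**Proof** Let $\ell_m^{\rm o}$ and $\ell_m^{\rm e}$ be the minima of $\ell_S(\beta_1,\dots,\beta_m)$ over sets of odd and of even size. We show by induction that the possible values fill the interval

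$$[a,b]=[\max\{0,\pi-\ell_m^{\rm o}\},\ \min\{\pi,\ell_m^{\rm e}\}].$$

This is clear for $m=1$. Suppose that $\angle(e_0,e_m)=t$ and the next angle is $\beta'$. By the spherical law of cosines, $\angle(e_0,e_{m+1})$ ranges over $[\,|t-\beta'|,\ \pi-|\pi-t-\beta'|\,]$. The union of these intervals over $t\in[a,b]$ is

$$[\max\{0,a-\beta',\beta'-b\},\ \min\{\pi,b+\beta',2\pi-a-\beta'\}].$$

This is the required interval, because $\ell_{m+1}^{\rm o}=\min\{\ell_m^{\rm o}+\beta',\ell_m^{\rm e}+\pi-\beta'\}$ and $\ell_{m+1}^{\rm e}=\min\{\ell_m^{\rm e}+\beta',\ell_m^{\rm o}+\pi-\beta'\}$. ∎

An *$i$-link* is a triple $(v_{i+1},y_i,v_i)$ in a real Hilbert space such that $(v_{i+1},y_i)$ is $i$-admissible and $\|v_i\|^2\le\langle y_i,v_i\rangle$. A *chain* is a sequence of consecutive links. In a chain we do not identify $v_{n+1}$ with $v_1$. Evaluating $G_i$ at two points and taking differences produces an $i$-link.

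**Lemma 2** (a) If a chain of links $n,\dots,1$ has $v_1=\lambda v_{n+1}\ne0$ with $\lambda>0$, then $\lambda\le\Lambda$.

(b) There are unit vectors $e_1,\dots,e_n\in\mathbb R^3$ and linear maps $F_i$ of $\mathbb R^3$ such that every pair $(v,F_iv)$ is $i$-admissible and, with $e_{n+1}=e_1$,

$$\prod_{i=1}^n\langle F_ie_{i+1},e_i\rangle=\Lambda.$$

Each $F_i$ is a multiple of a rotation on some plane, and is multiplication by $p_i$ on the normal line.

**Proof** (a) A zero vector would propagate along the chain to $v_1$, so all the vectors are nonzero. Let $w_i\in W_i$ be the slope of $(v_{i+1},y_i)$, let $\beta_i=\arg w_i$, and let $\psi_i=\angle(y_i,v_i)<\pi/2$. Then $\|v_i\|\le|w_i|\cos\psi_i\,\|v_{i+1}\|$.

The directions of the vectors form a closed spherical polygon with sides $\beta_i$ and $\psi_i$. By Lemma 1, $\ell_S(\beta)+\sum_i\psi_i\ge\pi$ for every $S\subset\{1,\dots,n\}$ of odd size. Thus $\sum_i\psi_i\ge\delta(\beta)$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,

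$$\lambda\le\prod_i|w_i|\cos\psi_i\le|w_1\cdots w_n|\cos^n\frac{\delta(\beta)}n\le\Lambda.$$

(b) Let $w$ attain (6), and put $\beta_i=|\arg w_i|$ and $\chi=\delta(\beta)/n$. By Lemma 1, some polygonal path with sides $\beta_1,\dots,\beta_n$ can be closed by $n$ arcs of length $\chi$. Hence $\delta(\beta_1,\dots,\beta_n,\chi,\dots,\chi)=0$. Since $\delta$ is symmetric, these sides form a closed polygon in any order. So there are unit vectors in $\mathbb R^3$ with $\angle(e_{i+1},f_i)=\beta_i$ and $\angle(f_i,e_i)=\chi$.

On a plane containing $e_{i+1}$ and $f_i$, let $F_i$ be $|w_i|$ times the rotation taking $e_{i+1}$ to $f_i$. On the normal line, let $F_i=p_iI$. Each pair $(v,F_iv)$ is a direct sum of $i$-admissible pairs, and $\langle F_ie_{i+1},e_i\rangle=|w_i|\cos\chi$. ∎

**Lemma 3** There is an adapted triple.

**Proof** Let $\mathcal A$ be the set of Gram matrices of $(v_2,v_1)$ over all $1$-links. For $\lambda>\Lambda$, let $\mathcal B_\lambda$ be the set of Gram matrices of $(v_2,\lambda v_{n+1})$ over all chains of links $n,\dots,2$. Both sets are convex cones, since links can be scaled and added orthogonally.

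Suppose that the cones had a common nonzero matrix. After an isometric embedding into a common space, the link and the chain would join into a chain with $v_1=\lambda v_{n+1}\ne0$. This contradicts Lemma 2(a).

The sections of the two cones by the plane of trace-one matrices are therefore disjoint convex sets, and a line separates them. This gives a nonzero linear functional that is nonpositive on $\mathcal A$ and nonnegative on $\mathcal B_\lambda$. Normalize it and let $\lambda\downarrow\Lambda$ along a convergent subsequence. We obtain $(P_1,P_2,\kappa)\ne0$ such that

$$P_1\|v_1\|^2-2\kappa\langle v_1,v_2\rangle-P_2\|v_2\|^2\le0\tag{8}$$

for all $1$-links, and

$$P_1\Lambda^2\|v_{n+1}\|^2-2\kappa\Lambda\langle v_{n+1},v_2\rangle-P_2\|v_2\|^2\ge0\tag{9}$$

for all chains of links $n,\dots,2$. The last vector of a link may always be taken to be zero. Hence $P_2\ge0$ by (8), and $P_1\ge0$ by (9).

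We claim that both are positive. In $\mathbb C$, an $i$-link can multiply its first vector by $w_i\mathrm e^{\mathrm i\psi}\cos\psi$, for any $w_i\in W_i$ and $|\psi|<\pi/2$. As the $W_i$ have interior points, we can choose $w_1$ and $w_2\cdots w_n$ nonreal. Varying $\psi$ in one link then shows that the inner products in (8) and (9) take both signs. If $P_2=0$, then (8) forces $\kappa=0$ and next $P_1=0$, which is impossible. If $P_1=0$, then (9) gives a contradiction in the same way.

Rescale so that $\kappa^2+P_1P_2=1$. Then $|\kappa|<1$. Completing squares in (8) and (9) gives

$$\|P_1v_1-\kappa v_2\|\le\|v_2\|,\qquad\|P_2v_2+\kappa\Lambda v_{n+1}\|\le\Lambda\|v_{n+1}\|.$$

So (7) holds with $L_1=1/P_1$ and $L_2=\Lambda/P_2$, and $(1-\kappa^2)L_1L_2=\Lambda$. ∎

Give $H^2$ the Hilbert norm $\|(x,y)\|_*^2=L_2\|x\|^2+L_1\|y\|^2$, and define

$$U(x,y)=(x-c_1y,\ y+c_2x),\qquad M(x,y)=U^{-1}\big(A(y)-c_1y,\ B(x)+c_2x\big).$$

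The fixed points of $M$ are the solutions of $x=A(y)$, $y=B(x)$. In the absence of errors, $U(\hat z_k-z_k)=(d_{1,k},d_{2,k})$, and so $\hat z_k=M(z_k)$.

**Lemma 4** Let $A,B:H\to H$ be any mappings satisfying (7), and put $\lambda=(1-\kappa^2)L_1L_2$. Then $M$ is Lipschitz for $\|\cdot\|_*$ with constant

$$q(\lambda)=\sqrt{\frac{\lambda}{1-\kappa^2+\kappa^2\lambda}}.$$

In particular, $M$ is a contraction if $\lambda<1$ and is nonexpansive if $\lambda=1$.

**Proof** Since $L_2c_1=L_1c_2$, the cross terms in $\|Uz\|_*^2$ cancel, leaving

$$\|Uz\|_*^2=(1+\kappa^2L_1L_2)\|z\|_*^2.\tag{10}$$

By (7), $U\circ M$ is $\sqrt{L_1L_2}$-Lipschitz. Hence $M$ has squared Lipschitz constant at most $L_1L_2/(1+\kappa^2L_1L_2)=q(\lambda)^2$. ∎

# 2 Applications

We now apply Algorithm 2 to (1), show that its range cannot be enlarged, and compute that range for the class (4).

**Theorem 1** Let the $T_i$ be admissible, and run Algorithm 2 with an adapted triple.

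(i) Let $\Lambda<1$. Then (1) has exactly one solution $(x_1^*,\dots,x_n^*)$. Suppose that

- $\sum_k\alpha_k=\infty$;
- either $r_k=o(\alpha_k)$ or $\sum_kr_k<\infty$;
- $\|\varepsilon_{i,k}\|\le\eta_k(1+\|z_k\|_*)$ with $\eta_k\to0$.

Then $x_{i,k}\to x_i^*$ strongly for every $i$. If $\alpha_k=1$ and $\varepsilon_{i,k}=0$, then, with $z^*=(x_1^*,x_2^*)$,

$$\|z_k-z^*\|_*\le q(\Lambda)^k\|z_0-z^*\|_*.$$

(ii) Let $\Lambda=1$, and suppose that (1) has a solution $(x_i^*)$. This is so whenever some $\phi_i$ has bounded domain. Take $\varepsilon_{i,k}=0$, $u_k=z_0$ and $r_k=1-\alpha_k=1/(k+2)$. Then $(x_{1,k},\dots,x_{n,k})$ converges strongly to a solution, and

$$R(x_{1,k},\dots,x_{n,k})\le\frac{2\|z_0-z^*\|_*}{(k+1)\sqrt{(1-\kappa^2)\min\{L_1,L_2\}}}.$$

**Proof** (i) By Lemma 4, $M$ is a contraction with constant $q=q(\Lambda)$. This gives existence, uniqueness and the linear rate.

For the general iteration, put $a_k=\|z_k-z^*\|_*$. The $G_i$ are Lipschitz, so $\|\hat z_k-M(z_k)\|_*\le C\eta_k(1+a_k)$ for some constant $C$. Enlarging $C$ if necessary, we have for large $k$

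$$a_{k+1}\le\Big(1-\frac{1-q}2\alpha_k\Big)a_k+C\alpha_k\eta_k+Cr_k.$$

We use Liu's lemma [17]: if nonnegative sequences satisfy $a_{k+1}\le(1-t_k)a_k+b_k+b_k'$ with $t_k\in[0,1]$, $\sum t_k=\infty$, $b_k=o(t_k)$ and $\sum b_k'<\infty$, then $a_k\to0$. It gives $z_k\to z^*$. The other components converge by continuity of the $G_i$.

(ii) Now $M$ is nonexpansive, and the iteration is Halpern's:

$$z_{k+1}=\frac1{k+2}z_0+\frac{k+1}{k+2}M(z_k).$$

For a nonexpansive map of a Hilbert space with a fixed point $z^*$, this sequence converges strongly to a fixed point [18] and satisfies $\|M(z_k)-z_k\|_*\le2\|z_0-z^*\|_*/(k+1)$ [19]. Here the residual equals $\max\{\|d_{1,k}\|,\|d_{2,k}\|\}$. By (10),

$$\|(d_{1,k},d_{2,k})\|_*=(1-\kappa^2)^{-1/2}\|M(z_k)-z_k\|_*,$$

and the stated bound follows.

Finally, suppose that some $\phi_i$ has bounded domain. Then $A\circ B$ has bounded range. For $0<t<1$, apply Lemma 4 to $tA$ and $B$ with the triple $(\kappa,tL_1,L_2)$. It gives $z^t=(x^t,y^t)$ with $x^t=tA(y^t)$ and $y^t=B(x^t)$. These points are bounded, and $M(z^t)-z^t\to0$ as $t\uparrow1$. By the demiclosedness principle [16, Corollary 4.28], any weak cluster point is a fixed point of $M$. ∎

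**Theorem 2** (i) Let $\Lambda\ge1$ and $\dim H\ge3$. There are admissible affine $T_i$ and indicators $\phi_i$ of lines for which (1) has no solution. There are other such data for which it has infinitely many. Consequently, when $\dim H\ge3$, system (1) is uniquely solvable for all admissible $T_i$ and all $\phi_i$ if and only if $\Lambda<1$.

(ii) Let $\Lambda>1$. There are constants $c,C>0$ such that, for every $d\ge1$, there is a finite family of problems (1) in $H=\mathbb R^{3d}$ with the following properties.

- The $T_i$ are admissible, the $\phi_i$ are indicators of subspaces, and only $T_1$ varies within the family.
- Each problem has exactly one solution, and it satisfies $\|x_i^*\|\le C$.
- Consider any algorithm, possibly randomized, that accesses $T_1$ through at most $N$ evaluations. On some problem of the family, it returns a tuple with $R<c$ with probability at most $(N+1)2^{-d}$.

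**Proof** Take $F_i$ and $e_i$ from Lemma 2(b), and write $g_i=\langle F_ie_{i+1},e_i\rangle$ and $g=g_1\cdots g_n$. As a function of the unit vector $e_1$, the product $g$ is continuous and vanishes when $e_1\perp F_1e_2$.

(i) Move $e_1$ until $g=1$. Regard $\mathbb R^3$ as a subspace of $H$, and extend $F_i$ by $p_iI$ on its orthogonal complement. Put $T_i=(I-F_i)/\rho_i$ and $K_i=\mathbb Re_i$. Then (2) says that $x_i=\xi_ie_i$ with $\xi_i=g_i\xi_{i+1}$, and the solutions form a line. If $T_1$ is replaced by $T_1-e_1/\rho_1$, the equations imply $\xi_1=\xi_1+1$, so there is no solution.

(ii) Let $\nu$ be a unit normal to the rotation plane of $F_1$. Perturb $e_1$ and $e_2$ so that neither is orthogonal to $\nu$, keeping $g>1$. The open hemisphere bounded by $\nu^\perp$ that contains $e_1$ is connected, and its closure contains a vector orthogonal to $F_1e_2$. We can therefore move $e_1$ within this hemisphere until $g=1$.

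Let $H=\mathbb R^3\otimes\mathbb R^d$ and $K_i=e_i\otimes\mathbb R^d$. For $e\in\mathbb R^3$, define the linear map $\Pi_e:H\to\mathbb R^d$ by $\Pi_e(f\otimes\xi)=\langle e,f\rangle\xi$. Choose $b>0$ with $\{w:|w-p_1|\le b\}\subset W_1$. For a nonexpansive map $h:\mathbb R^d\to\mathbb R^d$, define the $T_i$ by

$$(I-\rho_1T_1)(x)=(F_1\otimes I)x+b\,\nu\otimes h(\Pi_\nu x),\qquad I-\rho_iT_i=F_i\otimes I\quad(i\ge2).$$

The first map is the orthogonal sum of $p_1I+bh$ and $d$ copies of the planar part of $F_1$. Hence all the $T_i$ are admissible.

Take any tuple, with residual $R$, and put $\xi_i=\Pi_{e_i}x_i$. Since $G_i$ maps into $K_i$, we have $\|x_i-e_i\otimes\xi_i\|\le R$. Applying $\Pi_{e_i}$ to $x_i-G_i(x_{i+1})$ gives

$$\xi_1=g_1\xi_2+b\langle\nu,e_1\rangle h(\Pi_\nu x_2)+O(R),\qquad\xi_i=g_i\xi_{i+1}+O(R)\quad(i\ge2),$$

with constants independent of $d$ and $h$. Substituting around the cycle and using $g=1$, we obtain a constant $C_1>0$, also independent of $d$ and $h$, such that

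$$\|h(\Pi_\nu x_2)\|\le C_1R.\tag{11}$$

The same equations with $R=0$ show that the solutions are exactly the tuples $x_i=e_i\otimes\xi_i$ with $\xi_i=g_i\xi_{i+1}$ for all $i$ and $h(\langle\nu,e_2\rangle\xi_2)=0$.

We finish with a standard packing argument. Let $Y$ be a maximal subset of the closed unit ball of $\mathbb R^d$ with mutual distances at least $1/2$. Comparison of volumes gives $|Y|\ge2^d$. Fix a unit vector $a\in\mathbb R^d$, and for $u\in Y$ take

$$h_u(\xi)=\min\{1/4,\|\xi-u\|\}\,a.$$

The only zero of $h_u$ is $u$. So each problem has exactly one solution, and these solutions are bounded independently of $d$. Put $c=1/(4C_1)$. By (11), $R<c$ forces $\Pi_\nu x_2$ into the open ball of radius $1/4$ about $u$. These balls are disjoint.

Run a deterministic algorithm with the constant map $h=a/4$. The images under $\Pi_\nu$ of its queries and of its output $x_2$ meet at most $N+1$ of the balls. For every other $u$, the run with $h_u$ is identical and fails. For a randomized algorithm, apply this to each value of the random seed and average over $u\in Y$. ∎

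For the class (4), the upper corner of $W_i$ is

$$\omega_i=1-\rho_i\gamma_i+\mathrm i\rho_i\sqrt{\mu_i^2-\gamma_i^2}=1+\rho_i\mu_i\mathrm e^{\mathrm it_i},\qquad t_i=\arccos(-\gamma_i/\mu_i).$$

For real $c\le1$ and $w\in W_i$, expanding $|(w-1)+(1-c)|^2$ shows that

$$|w-c|\le|\omega_i-c|.\tag{12}$$

In particular, $\theta_i=|\omega_i|=(1-2\rho_i\gamma_i+\rho_i^2\mu_i^2)^{1/2}$. From now on $\beta_i=\arg\omega_i$, so that $0<\beta_i<t_i<\pi$.

**Theorem 3** Consider the class (4). Let $S$ minimize $\ell_S(\beta)$ among sets of odd size, and put $\chi=\delta(\beta)/n$. Suppose that

$$\beta_i+\chi\le t_i\qquad\text{for all }i\notin S.\tag{13}$$

This holds for all step sizes if the ratios $\gamma_i/\mu_i$ coincide. It also holds if $0\le\rho_i\gamma_i\le1$ for every $i$. Then

$$\Lambda=\theta_1\cdots\theta_n\cos^n\chi.$$

Put $(s_i,\sigma_i)=(-1,\pi-\beta_i)$ for $i\in S$ and $(s_i,\sigma_i)=(1,\beta_i)$ otherwise. With $\tau=\sigma_1+\chi$ and $m=\theta_1\cos\chi$, an adapted triple is

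$$\kappa=s_1\frac{\sin\chi}{\sin\tau},\qquad L_1=\frac{m\sin\tau}{\sin(\tau+\chi)},\qquad L_2=\frac{\Lambda\sin\tau}{m\sin(\tau-\chi)}.\tag{14}$$

**Proof** If $\chi=0$, then (13) holds, and taking $w_i=\omega_i$ in (6) gives $\Lambda=\Theta$. The triple (14) is then $(0,\theta_1,\Theta/\theta_1)$, which is adapted. So let $\chi>0$. Then

$$\sigma_1+\cdots+\sigma_n+n\chi=\pi,\qquad\chi<\tau<\pi-\chi.$$

For $j\in S$ and $i\notin S$, we have $\ell_S(\beta)\ge\pi-\beta_j+\beta_i$, and hence $\beta_i+\chi\le\beta_j$. In the two special cases of the statement, $\beta_j<t_j=t_i$ and $\beta_j\le\pi/2\le t_i$ respectively. This proves (13) in those cases.

For $0<\sigma<\pi$, define

$$E_\sigma(v,y)=\frac{\cos\sigma\,(\|v\|^2+\|y\|^2)-2\langle v,y\rangle}{\sin\sigma}+\cot\chi\,(\|y\|^2-\|v\|^2).$$

Expansion verifies two facts. The first is a trigonometric form of the composition rule in [6, Proposition 2.5]: if $\sigma+\sigma'<\pi$, then

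$$E_\sigma(v,y)+E_{\sigma'}(y,v')-E_{\sigma+\sigma'}(v,v')=\frac{\|\sin(\sigma+\sigma')\,y-\sin\sigma'\,v-\sin\sigma\,v'\|^2}{\sin\sigma\,\sin\sigma'\,\sin(\sigma+\sigma')}\ge0.\tag{15}$$

The second is that, if $\sigma+\chi<\pi$, then

$$E_\sigma(v,y)\le0\iff\|\sin(\sigma+\chi)\,y-\sin\chi\,v\|\le\sin\sigma\,\|v\|.\tag{16}$$

Let $(v_{i+1},y_i,v_i)$ be an $i$-link. By (16), the inequality $\|v_i\|^2\le\langle y_i,v_i\rangle$ is equivalent to

$$E_\chi(y_i,v_i/\cos\chi)\le0.\tag{17}$$

Next put $b_i=s_i\theta_i\sin\chi/\sin(\sigma_i+\chi)$. For $i\in S$ we have $b_i<0$. For $i\notin S$, take imaginary parts of $\bar\omega_i\mathrm e^{\mathrm i(\beta_i+\chi)}$ and use (13):

$$\theta_i\sin\chi=\sin(\beta_i+\chi)+\rho_i\mu_i\sin(\beta_i+\chi-t_i)\le\sin(\beta_i+\chi).$$

Thus $b_i\le1$ for every $i$. Also $|\omega_i-b_i|=\theta_i\sin\sigma_i/\sin(\sigma_i+\chi)$. By (12), $\|y_i-b_iv_{i+1}\|\le|\omega_i-b_i|\,\|v_{i+1}\|$, and by (16) this reads

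$$E_{\sigma_i}(v_{i+1},s_iy_i/\theta_i)\le0.\tag{18}$$

Write $\Lambda_0=\Theta\cos^n\chi$. The forms $E_\sigma$ are homogeneous, so we may rescale (17) and (18) and add them along a chain by (15). Since $s_1\cdots s_n=-1$, we obtain

$$E_\tau(v_2,s_1v_1/m)\le0,\qquad E_{\pi-\tau}(v_{n+1},-s_1mv_2/\Lambda_0)\le0.$$

By (16), these inequalities give (7) for the triple (14), with $\Lambda_0$ in place of $\Lambda$. The identity $\sin(\tau+\chi)\sin(\tau-\chi)=\sin^2\tau-\sin^2\chi$ gives $(1-\kappa^2)L_1L_2=\Lambda_0$.

It remains to identify $\Lambda_0$. Taking $w_i=\omega_i$ in (6) gives $\Lambda\ge\Lambda_0$. Conversely, use the data of Lemma 2(b), with $T_i=(I-F_i)/\rho_i$ and $K_i=\mathbb Re_i$. Then $A(B(e_1))=\Lambda e_1$, so the system $x=A(y)/\Lambda$, $y=B(x)$ has more than one solution. Lemma 4, applied with the triple $(\kappa,L_1/\Lambda,L_2)$, forces $\Lambda_0/\Lambda\ge1$. ∎

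**Corollary 1** Let $n=2$, and consider the class (4) with common constants $0<\gamma<\mu$. Then $\Lambda<1$ if and only if

$$\mu^2(\rho_1+\rho_2)^2<4\gamma(\rho_1+\rho_2)+\gamma^2(\rho_1-\rho_2)^2.\tag{19}$$

**Proof** Here $\delta(\beta)=|\beta_1-\beta_2|$. Theorem 3 gives $\Lambda=(|\zeta|+\operatorname{Re}\zeta)/2$, where

$$\zeta=\omega_1\bar\omega_2=1-\gamma(\rho_1+\rho_2)+\mu^2\rho_1\rho_2+\mathrm i(\rho_1-\rho_2)\sqrt{\mu^2-\gamma^2}.$$

So $\Lambda<1$ exactly when $(\operatorname{Im}\zeta)^2<4(1-\operatorname{Re}\zeta)$, which is (19). ∎

**Remark 3** Condition (19) allows any $\rho_1<4\gamma/(\mu^2-\gamma^2)$, provided $\rho_2$ is small enough. The ratio of this bound to the bound $2\gamma/\mu^2$ of [2,3] is unbounded as $\gamma/\mu\to1$.

For example, let $\mu=1$, $\gamma=0.8$, $\rho_1=7$ and $\rho_2=0.2$. The earlier bound is $1.6$, and $\Theta\approx5.29$, yet $\Lambda\approx0.963$. Repeat the construction of Lemma 2(b) with $w_i=\omega_i$ and three closing arcs of length $\delta(\beta)/3$, the extra arc joining $e_1$ to a separate starting vector $e_3$. This gives admissible linear data with

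$$\langle G_1(G_2(e_3)),e_3\rangle=\Theta\cos^3\frac{\delta(\beta)}3\approx2.05.$$

Thus $I-G_1\circ G_2$ is not monotone, and $G_1\circ G_2$ is not conically averaged. Convergence results based on [6,7] do not cover this case, whereas Theorem 1 gives linear convergence.

**Remark 4** If $n$ is even and all the triples $(\gamma_i,\mu_i,\rho_i)$ are equal, with $0<\gamma_i<\mu_i$, then $\delta(\beta)=0$ and $\Lambda=\Theta$. In that case Theorem 2 shows that the range of [3] is already optimal for unique solvability in dimension at least three. Theorem 1(ii) adds its endpoint whenever a solution exists. We do not claim that $\Lambda<1$ is necessary in dimensions one and two, or that the rate $q(\Lambda)$ is optimal.
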